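# Identifying Action Schemas with Hidden Predicates from Restarts and Random Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that action schemas with hidden predicates can be identified by experiments whose size does not depend on the number of objects. The result covers deterministic schemas whose conditions, effects and observations involve only the action's parameters. It allows conditional effects and hidden predicates of any arity. It assumes that the initial fluents are independent and uniformly random, and that the agent can restart from the same initial state.

Let $\rho$ be the largest predicate arity and $n$ the number of states of $\rho$ objects. We prove that action sequences of length $O(2^\rho n\log n)$ determine a model's behavior in worlds of every size. Two models behave alike exactly when their initial states are matched by an invertible quantifier-free change of vocabulary, which may use an ordering of the objects. Hence equivalence over all domain sizes is decidable, and a computable number of objects suffices for learning any finite class of models. Equivalence becomes undecidable if the initial state is known, if restarts are forbidden, if unrestricted universal effects are allowed, or if we compare possible observations instead of their probabilities.

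## 1 Introduction

The appeal of an action schema is that it describes worlds of all sizes. An agent should be able to learn it from short experiments on a few objects, and then rely on it anywhere. Shahaf and Amir (2006) observed such behavior in partially observable domains, where most learnable schemas were settled early, even in large worlds. They also proposed *invented predicates*, which describe parts of the state that are never observed. They left open how learning converges to the correct model, and how this depends on observability and on the schema language.

Hidden predicates make these questions difficult. Two models may use different vocabularies, so we cannot compare them rule by rule. They may also agree in every world tried so far and disagree in a larger one. Automata theory bounds the length of a distinguishing experiment by the number of world states, which grows exponentially with the number of objects. Moreover, schemas with binary predicates can simulate any computation, so one might expect that no bound exists.

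In this paper we prove that a bound does exist for the whole basic language $SL_0$ of Shahaf and Amir, with arbitrary hidden predicates. We assume a uniformly random initial state, observations that concern the action's parameters, and an agent that can restart. Under these assumptions we obtain three results.

- **Short experiments suffice.** The required length is nearly linear in the number of states of just $\rho$ objects, where $\rho$ is the largest predicate arity.
- **Hidden predicates are determined up to redefinition.** Models with the same behavior are related by an invertible quantifier-free translation of their initial states.
- **Convergence can be certified.** Equivalence over all domain sizes is decidable. Given a finite class of models, a learner can compute in advance how many objects and steps it needs.

We also show that four natural changes to this setting make equivalence undecidable. One of them is to keep every logically consistent model, as the algorithm of Shahaf and Amir does. A wrong model can then survive until the world exceeds any computable size bound. Counting the initial states that explain the data removes this obstacle.

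Our proof follows the *symmetries* of a model, namely the changes of vocabulary that experiments of a given length cannot detect. These form a decreasing chain of infinite groups. We show that the chain is short, and that it stops for good the first time it pauses.

**Related Work** For propositional systems, Moore (1956) bounds the length of distinguishing experiments, and Angluin (1987) learns with restarts and counterexamples. Amir and Chang (2008) and Bolander *et al.* (2021) learn partially observable action models over a fixed finite set of fluents. Bonet and Geffner (2020) invent predicates from small state graphs and test the result on larger ones. The closest guarantees in action learning are those of Gösgens *et al.* (2025; 2026), who recover hidden predicates for restricted STRIPS and STRIPS+ domains from suitable traces. We know of no earlier bound, independent of domain size, for arbitrary conditional effects with hidden relations. Our negative results are in the spirit of the undecidability of planning with infinitely many objects (Erol *et al.* 1995).

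Our tools come from other areas. We use the representation of exchangeable arrays (Aldous 1981; Hoover 1979). Lemma 4.3 is a finite-valued, bijective counterpart of its uniqueness theorem (Kallenberg 2005). For static unary attributes, the analogous identifiability result is that of Lovász (2006) for weighted graphs. Making maps uniform by Ramsey's theorem is the method of canonical functions (Bodirsky *et al.* 2013). Chain conditions for symmetric families of groups go back to Ahlbrandt and Ziegler (1986). Bojańczyk *et al.* (2021) bound chains of symmetric vector spaces and thereby decide equivalence of weighted register automata. Lemma 3.4 plays that role here, for noncommutative groups.

Section 2 states the problem, and Section 3 develops changes of vocabulary. Section 4 gives the algorithms and the main theorem, and Section 5 proves the negative results.

## 2 A Relational Identification Problem

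Consider a world of switches and bulbs. The action *Flip*$(x)$ toggles the hidden fluent *Up*$(x)$. The action *Test*$(x,y)$ connects switch $x$ to bulb $y$ and reports whether the bulb lights. It lights when exactly one of *Up*$(x)$ and the hidden fluent *Crossed*$(x,y)$ holds.

No experiment reveals *Up*$(b)$. Negating it, together with *Crossed*$(b,y)$ for every $y$, changes no observation. Thus the most that an agent can hope for is to identify the model up to changes of this kind.

**Definition 2.1 (states)** *A **vocabulary** is a finite set of predicates, each with an arity and a finite set of values. For a set $A$ of objects, $X_A$ is the set of assignments of values to all fluents $p(c_1,\dots,c_m)$ with $c_i\in A$. We write $s|B$ for the restriction of a state $s$ to the objects in $B$.*

Nullary predicates are allowed. Let $\rho$ be the largest arity, and let $n=|X_{\{1,\dots,\rho\}}|$. We assume $n\ge2$.

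**Definition 2.2 (models)** *A **model** $M$ gives each action name $a$ of arity $k$ a function*
$$X_{\{1,\dots,k\}}\to X_{\{1,\dots,k\}}\times \mathit{Obs},$$
*where Obs is finite. The ground action $a(c_1,\dots,c_k)$, with distinct arguments, applies this function to the fluents over its arguments and emits the observation. Other fluents keep their values. Initially, all fluents are independent and uniformly distributed.*

This covers $SL_0$ with invented predicates, conditional effects and observed failures. Sensing is an action without effects. Each pattern of repeated arguments counts as a separate action name.

**Definition 2.3 (equivalence)** *An **experiment** $e$ is a nonempty finite sequence of ground actions. Its **outcome** $o^M_e(s)$ is the last observation obtained by running $e$ from state $s$. Let $O^M_t(s)$ be the array of outcomes of all experiments of length at most $t$.*

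*Models $M$ and $M'$ with the same action names **agree up to length $t$** if $O^M_t$ and $O^{M'}_t$ have the same distribution in every finite world. They are **equivalent** if they agree up to every length.*

All entries of the array refer to one initial state. This is where restarts enter. Restarts are available in a simulator, and also when actions can be undone. For example, a one-to-one action is undone by repeating it often enough.

To compare models with different vocabularies, we view both over the union of the two. Each model ignores the predicates that it does not use.

Two extensions reduce to these definitions.

- **Biased fluents.** If a predicate's values have positive rational probabilities, split each value into a proportional number of copies. This increases $n$.
- **Noisy sensors.** Suppose that each observation is drawn independently from a distribution determined by the state of the arguments. Repeating an experiment reveals this distribution. So, for the purpose of equivalence, we may treat the distribution itself as the observation.

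We work in one infinite world whose objects are the rationals $\mathbb Q$. An outcome depends only on the fluents over the objects that the experiment names, so this world contains every finite one. Models never refer to the order of $\mathbb Q$.

Call a function on $X_{\mathbb Q}$ *local* if it depends on finitely many fluents. Two local functions that agree almost surely agree everywhere, since every finite assignment has positive probability.

## 3 Representing Changes of Vocabulary

A change of vocabulary should compute each new fluent from the old fluents over the same objects, and should lose no information.

**Definition 3.1 (translations)** *A **translation** $\pi$ is a family of permutations $\pi|A$ of $X_A$, one for each finite $A\subset\mathbb Q$, such that*
$$\big((\pi|A)(s)\big)\big|B=(\pi|B)(s|B)\qquad\text{for all }B\subseteq A.$$

Translations form a group. They act on $X_{\mathbb Q}$ and preserve the uniform distribution.

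The *support* of a fluent is the set of its arguments. Let $Y_B$ be the set of assignments to the fluents with support exactly $B$. Write a state in $X_B$ as $(v,y)$, where $y\in Y_B$ and $v$ assigns the fluents of smaller support.

Under $\pi|B$, the image of $v$ depends on $v$ alone. This map on the $v$'s is onto, hence bijective. So for each $v$, the induced map on $Y_B$ is a permutation. We call this table of permutations the *component* $\pi_B$. Conversely, any choice of components defines a translation, because the old fluents can be recovered in order of increasing support size.

Only sets with $|B|\le\rho$ matter. The number of possible components at such a set is
$$(|Y_B|!)^{|X_B|/|Y_B|}\le n^n .$$
We compare components at two sets of equal size through the increasing bijection between the sets.

For an increasing map $\alpha:A\to\mathbb Q$, the *pullback* $\alpha^*\pi$ is the restriction of $\pi$ to $\alpha(A)$, with the objects renamed back to $A$. Here $A$ may be finite or all of $\mathbb Q$. Pullback is a group homomorphism.

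**Definition 3.2 (uniform and anchored translations)** *Let $B\subset\mathbb Q$ be finite.*

- *$\pi$ is **uniform over $B$** if $\alpha^*\pi=\pi$ for every increasing bijection $\alpha$ of $\mathbb Q$ that fixes $B$ pointwise. Equivalently, $\pi_C$ depends only on how the elements of $C$ are ordered relative to $B$. For $B=\emptyset$ we just say **uniform**.*
- *$\pi$ is **anchored at $B$** if $\pi_C$ is the identity unless $B\subseteq C$. Equivalently, $\pi$ restricts to the identity on $\mathbb Q\setminus\{b\}$ for each $b\in B$.*

*$K_B$ is the group of translations with both properties, and $K_j=K_{\{1,\dots,j\}}$.*

A uniform translation defines each new fluent by a quantifier-free formula in the old fluents and the order $<$. There are finitely many uniform translations.

EXAMPLE Negating *Up*$(b)$ and all fluents *Crossed*$(b,y)$ is a translation in $K_{\{b\}}$. It changes infinitely many fluents but has a finite description.

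A $k$-element set that contains a given $j$-element set can be ordered relative to it in $\binom kj$ ways. So $K_j$ is trivial for $j>\rho$, and
$$\sum_{j=0}^{\rho}\log_2|K_j|\;\le\;\sum_{k=0}^{\rho}\sum_{j=0}^k\binom kj\,n\log_2n\;=\;(2^{\rho+1}-1)\,n\log_2 n.\tag{1}$$

**Lemma 3.3** *For every translation $\pi$ and finite $B$ there is a translation $\kappa$, uniform over $B$, with the following property. For each finite $A\supseteq B$, some increasing $\alpha:A\to\mathbb Q$ fixes $B$ and satisfies $\kappa|A=\alpha^*\pi$. If $\pi$ is anchored at $B$, then $\kappa\in K_B$.*

PROOF The set $B$ cuts $\mathbb Q$ into $|B|+1$ open intervals. Color each set $C$ of size at most $\rho$ by $\pi_C$. There are finitely many colors.

By the product Ramsey theorem (Graham *et al.* 1990), for every $m$ we can choose $m$ points in each interval with the following property. For subsets of $B$ and the chosen points, the color depends only on the intersection with $B$ and on the number of points in each interval.

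There are finitely many such color patterns, so one occurs for infinitely many $m$. It defines $\kappa$. Given $A$, take such an $m\ge|A|$ and map $A\setminus B$ increasingly into the chosen points, within the same intervals. If $\pi$ is anchored at $B$, the pattern is the identity on sets that do not contain $B$. ∎

Call a group $H$ of translations *hereditary* if it contains every translation $\kappa$ whose finite restrictions all have the form $\kappa|A=\alpha^*\pi$, with $\pi\in H$ and $\alpha$ increasing. In particular, $H$ is closed under pullback along increasing maps $\mathbb Q\to\mathbb Q$. The next lemma shows that such a group is determined by its intersections with the finite groups $K_B$.

**Lemma 3.4** *Let $H$ be hereditary, let $\pi\in H$, and let $A$ be finite. Then $\pi|A$ is the restriction of a product of elements of the groups $H\cap K_B$, $B\subseteq A$.*

PROOF We prove the claim for every $\pi\in H$ anchored at $B\subseteq A$, by downward induction on $|B|$. The case $B=\emptyset$ is the lemma.

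Take $\kappa$ and $\alpha$ from Lemma 3.3. Then $\kappa\in H\cap K_B$ and $\kappa|A=\alpha^*\pi$. If $B=A$, then $\alpha$ is the inclusion and we are done.

Otherwise, we pass from the inclusion to $\alpha$ one point at a time. First move the points that go left, starting with the leftmost. Then move those that go right, starting with the rightmost. This gives increasing maps $\alpha_0,\dots,\alpha_l$ from $A$ to $\mathbb Q$, where $\alpha_0$ is the inclusion and $\alpha_l=\alpha$. All of them fix $B$, and $\alpha_{i-1}$ and $\alpha_i$ differ at a single point $q_i\in A\setminus B$.

Extend $\alpha_{i-1}$ and $\alpha_i$ to increasing maps $\beta,\beta':\mathbb Q\to\mathbb Q$ that agree except at $q_i$. This is possible because $\mathbb Q$ embeds in every open interval, so the other points can avoid the segment between the two images of $q_i$. Put
$$\delta_i=(\beta^*\pi)\,(\beta'^*\pi)^{-1}\in H .$$
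Both pullbacks are anchored at $B$, and they coincide on $\mathbb Q\setminus\{q_i\}$. So $\delta_i$ is anchored at $B\cup\{q_i\}$, and the induction hypothesis applies to it. Finally, the product telescopes:
$$\pi|A=(\delta_1\cdots\delta_l\,\kappa)|A.\qquad∎$$

## 4 Learning Via Symmetries

### 4.1 Comparing and Identifying Models

**Algorithm Overview:** For a model $M$, put
$$T(M)=\lceil 2^{\rho+1}\,n\log_2 n\rceil,$$
where $\rho$ and $n$ refer to the vocabulary of $M$ alone. Procedure *Equivalent* searches for a uniform translation that matches two models on experiments of this length. Procedure *Identify* uses it to find a world size that separates all inequivalent candidates, and then samples worlds of that size.

PROCEDURE Equivalent$(M,M')$
input: two models whose actions have arity at most $r$, where $r\ge1$

1. $T=T(M)$ and $A=\{1,\dots,rT\}$
2. **for** each uniform translation $\Phi$ of the joint vocabulary **do**
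3. &emsp;**if** $o_e^M(s)=o_e^{M'}(\Phi s)$ for all $s\in X_A$ and all $e$ over $A$ with $|e|\le T$, **return** TRUE
4. **return** FALSE

PROCEDURE Identify$(\mathcal C,\delta)$
input: a finite class of models and $0<\delta<1$

1. Find the inequivalent pairs in $\mathcal C$. If there are none, **return** any member.
2. $T=\max_{M\in\mathcal C}T(M)$
3. Find the least $N$ such that every inequivalent pair has different distributions of $O_T$ on $N$ objects.
4. Let $\Delta$ be the least $\ell_\infty$ distance between the two distributions of such a pair, and $W$ the number of possible arrays.
5. Record $O_T$ in $\lceil 2\Delta^{-2}\ln(2W/\delta)\rceil$ independent worlds of $N$ objects.
6. **return** a model whose distribution is closest in $\ell_\infty$ to the empirical one

**Theorem 4.1** *Let $M$ be a model as in Definition 2.2, and let $T=T(M)$.*

*(a) In the infinite world, the outcome of every experiment is almost surely a function of $O^M_{T-1}$.*

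*(b) For every such model $M'$ with the same action names, over any vocabulary, the following are equivalent.*

1. *$M$ and $M'$ are equivalent.*
2. *$M$ and $M'$ agree up to length $T$.*
3. *Some uniform translation $\Phi$ of the joint vocabulary satisfies $o^M_e=o^{M'}_e\circ\Phi$ for all $e$ with $|e|\le T$.*
4. *Some uniform translation $\Phi$ of the joint vocabulary satisfies $o^M_e=o^{M'}_e\circ\Phi$ for all $e$.*

**Theorem 4.2** *Equivalent decides equivalence of the models of Definition 2.2. If the true model lies in $\mathcal C$ and the agent can restart, then Identify returns an equivalent model with probability at least $1-\delta$. The numbers of objects and steps that it uses are computable from $\mathcal C$ and $\delta$.*

PROOF OVERVIEW Let $H_t$ be the group of translations that preserve the outcomes of all experiments of length at most $t$. We first show that these experiments reveal exactly the local functions that $H_t$ preserves. It follows that the chain $H_0\supseteq H_1\supseteq\cdots$ is constant after its first repetition. Lemma 3.4 bounds the number of strict steps.

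### 4.2 From Distributions to Translations

We use two classical results.

*Aldous–Hoover theorem* (Kallenberg 2005, Chapter 7). Suppose that the distribution of a random state on a countably infinite set is invariant under finite permutations of the objects. Then it can be generated as follows. Draw independent uniform variables $U_C\in[0,1]$, one for each set $C$ with $|C|\le\rho$, including $C=\emptyset$. The fluents with support $B$ are $g_{|B|}((U_C)_{C\subseteq B})$, for fixed measurable functions $g_k$. We always list $B$ in increasing order.

*Birkhoff's theorem* (Birkhoff 1946). For every doubly stochastic matrix $P$ there is a random permutation $\sigma$ with $\Pr[\sigma(y)=y']=P(y,y')$.

**Lemma 4.3** *Let $S$ and $S'$ be uniform random states in $X_{\mathbb Q}$ whose joint distribution is invariant under finite permutations of the objects. Then there is a random translation $\pi$ with the following property. For every finite $A$ and $u\in X_A$, the state $\pi u$ is distributed as $S'|A$ conditioned on $S|A=u$.*

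PROOF Let $S_B,S'_B\in Y_B$ be the fluents with support $B$. Applying the Aldous–Hoover theorem to the pair, we may assume that
$$(S_B,S'_B)=g_{|B|}(U_{<B},U_B),\qquad\text{where }U_{<B}=(U_C)_{C\subsetneq B}.$$

*Step 1: given $U_{<B}$, each of $S_B$ and $S'_B$ is almost surely uniform.* This is clear for $B=\emptyset$. Let $B=\{b_1,\dots,b_k\}$, fix $y\in Y_B$, and put $\varphi=\mathbf 1[S_B=y]-1/|Y_B|$.

It suffices to show that $\mathbb E[\varphi\,w_1\cdots w_k]=0$ whenever each $w_i$ is the indicator of an event about $(U_C)_{C\subseteq B\setminus\{b_i\}}$. Indeed, the intersections of such events are closed under intersection and generate all events about $U_{<B}$.

We use the box-norm argument (Gowers 2007). Choose a new object $b_i'$ slightly above each $b_i$. For $\omega\in\{0,1\}^i$, let the superscript $\omega$ replace $b_l$ by $b'_l$ whenever $\omega_l=1$. Define
$$E_i=\mathbb E\prod_{\omega\in\{0,1\}^i}(\varphi\,w_{i+1}\cdots w_k)^\omega .$$
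In $E_{i-1}$, condition on the variables $U_C$ with $b_i,b'_i\notin C$. They determine all copies of $w_i$. The Cauchy–Schwarz inequality removes these copies and squares the conditional expectation of the remaining factors. That square is the conditional expectation of the product of two copies of those factors, one using $b_i$ and one using $b_i'$. Hence $E_{i-1}^2\le E_i$.

The $2^k$ factors of $E_k$ concern different fluents of the uniform state $S$. They are independent with mean zero, so $E_k=0$ and therefore $E_0=0$. The same argument applies to $S'$.

*Step 2: construction.* By induction on $|B|$ we define $\pi_B$, together with a variable $V_B^u\in[0,1]$ for each $u\in X_B$.

Fix an assignment $v$ to the fluents whose support is a proper subset of $B$. Let $z=(V_C^{v|C})_{C\subsetneq B}$, and put
$$P(y,y')=|Y_B|\cdot\Pr_{x\in[0,1]}\big[g_{|B|}(z,x)=(y,y')\big].$$
By Step 1, $P$ is doubly stochastic unless $z$ lies in a null set. Step 3 shows that this exception has probability zero.

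Draw a permutation $\sigma$ by Birkhoff's theorem, and make it the entry of $\pi_B$ at $v$. A fixed triangulation of the doubly stochastic matrices makes this choice measurable. Then, for each $y$, draw $V_B^{(v,y)}$ uniformly from
$$\{x: g_{|B|}(z,x)=(y,\sigma(y))\}.$$
We use fresh randomness for each pair $(B,v)$.

*Step 3: distribution.* Given the choices made for earlier sets, $V_B^{(v,y)}$ has density $|Y_B|$ on those $x$ for which the first coordinate of $g_{|B|}(z,x)$ is $y$. It has density zero elsewhere.

Let $\mathcal D$ be a finite family of supports that is closed under subsets, and fix values $u_B\in Y_B$ for $B\in\mathcal D$. Add the sets of $\mathcal D$ in order of size. By induction, the variables $(V_B^{u|B})_{B\in\mathcal D}$ have density
$$\prod_{B\in\mathcal D}|Y_B|\cdot\mathbf 1[S_B=u_B]$$
relative to $(U_B)_{B\in\mathcal D}$. Applied to the proper subsets of the next set, this shows that $z$ almost surely avoids the null set of Step 2, so the induction continues.

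Now let $\mathcal D$ consist of all supports within $A$. The variables are then distributed as $(U_B)_{B\in\mathcal D}$ conditioned on $S|A=u$. By construction, the functions $g_k$ map them to the pair $(u,\pi u)$. ∎

We apply the lemma to the following pair. Suppose that $M$ and $M'$ agree up to length $t$. Their arrays then have a common distribution $\nu$ in the infinite world. Draw an array $\xi$ from $\nu$. Then independently draw uniform states $S$ and $S'$, conditioned on $O_t^M(S)=\xi$ and on $O_t^{M'}(S')=\xi$ respectively.

Both states are uniform. Renaming objects commutes with taking outcomes and preserves the uniform distribution. So it preserves $\nu$ and commutes almost surely with both conditional distributions. Hence it preserves the joint distribution of $S$ and $S'$.

Let $\pi$ be the random translation given by Lemma 4.3. For $|e|\le t$ we have $o_e^M(S)=o_e^{M'}(S')$ almost surely. There are countably many experiments, and finitely many states on the objects of each. So, almost surely,
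$$o_e^M=o_e^{M'}\circ\pi\qquad\text{for all }|e|\le t.\tag{2}$$

### 4.3 The Chain of Symmetry Groups

Fix $M$, over its own vocabulary, and let
$$H_t=\{\pi:\ o_e\circ\pi=o_e\text{ for all }|e|\le t\}.$$
This group is hereditary, because outcomes are local and schemas treat all objects alike.

**Lemma 4.4** *A local function $f$ is almost surely a function of $O_t$ if and only if $f\circ\pi=f$ for all $\pi\in H_t$.*

PROOF Suppose that $f=F(O_t)$ almost surely. Each $\pi\in H_t$ preserves $O_t$ and the uniform distribution. So $f\circ\pi=f$ almost surely, and hence everywhere.

Conversely, suppose that $H_t$ preserves $f$. Form $S$, $S'$ and $\pi$ as above, with $M'=M$. By (2), $\pi\in H_t$ almost surely. Lemma 4.3 then gives $f(S)=f(S')$ almost surely. Given the array, these two values are independent and identically distributed. So the array almost surely determines them. ∎

**Lemma 4.5** *If $H_t=H_{t+1}$, then $H_{t+1}=H_{t+2}$.*

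PROOF Write an experiment of length $t+2$ as $ae$, where $a$ is a ground action. By hypothesis, $H_t$ preserves $o_e$. By Lemma 4.4, $o_e=F(O_t)$ outside a null set $Z$.

The action $a$ changes only a fixed finite set of fluents. So the distribution of $a(S)$ is at most a constant multiple of the uniform one, and $a^{-1}(Z)$ is null. For almost every $s$,
$$o_{ae}(s)=o_e(a(s))=F\big(O_t(a(s))\big).$$
Every entry of $O_t(a(s))$ is an entry of $O_{t+1}(s)$. By Lemma 4.4, $H_{t+1}$ preserves $o_{ae}$. ∎

**Lemma 4.6** *$H_t=H_{T-1}$ for all $t\ge T-1$, where $T=T(M)$.*

PROOF Suppose that $H_t\cap K_j=H_{t+1}\cap K_j$ for all $j\le\rho$. An increasing bijection of $\mathbb Q$ carries any $j$-element set to $\{1,\dots,j\}$, so $H_t\cap K_B=H_{t+1}\cap K_B$ for all $B$. By Lemma 3.4, each $\pi\in H_t$ coincides on any finite set with a member of $H_{t+1}$. Hence $H_t=H_{t+1}$.

Every strict step of the chain therefore replaces some $H_t\cap K_j$ by a proper subgroup, which has at most half its size. By (1), there are at most $(2^{\rho+1}-1)\,n\log_2n\le T-1$ strict steps. By Lemma 4.5, they all come first. ∎

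PROOF OF THEOREM 4.1 By Lemma 4.6, $H_{T-1}$ preserves every outcome. Lemma 4.4 gives (a).

For (b), the implication 1⇒2 is immediate. Also 4⇒1, because $\Phi$ permutes the states of each finite world.

*2⇒3.* Take a translation $\pi$ that satisfies (2) for $t=T$. Lemma 3.3, with $B=\emptyset$, gives a uniform $\Phi$ whose finite restrictions are pullbacks of $\pi$. Since schemas treat all objects alike, $\Phi$ satisfies (2) as well.

*3⇒4.* We use induction on the length of the experiment. Write an experiment longer than $T$ as $we$, with $|e|=T$. By (a), $o^M_e=F(O^M_{T-1})$ almost surely, for some $F$. The translation $\Phi$ preserves the uniform distribution and matches all outcomes up to length $T$. So $o^{M'}_e=F(O^{M'}_{T-1})$ almost surely, with the *same* $F$.

As in Lemma 4.5, these identities still hold almost surely after running $w$. Thus, in both models,
$$o_{we}=F\big((o_{we'})_{1\le|e'|\le T-1}\big)\quad\text{almost surely}.$$
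The experiments $we'$ are shorter than $we$, so $\Phi$ matches their outcomes. Hence $o^M_{we}=o^{M'}_{we}\circ\Phi$ almost surely, and therefore everywhere. ∎

PROOF OF THEOREM 4.2 An experiment of length at most $T$ names at most $rT$ objects, and an increasing map moves them into $\{1,\dots,rT\}$. So *Equivalent* tests condition 3 of Theorem 4.1.

By condition 2, each inequivalent pair differs on $O_T$ in some finite world, and hence in all larger ones. So line 3 of *Identify* terminates. By Hoeffding's inequality and a union bound, all $W$ empirical frequencies are off by less than $\Delta/2$, with probability at least $1-\delta$. In that case the true model is closer to them than any model inequivalent to it. ∎

COMPLEXITY For fixed maximal predicate arity, equivalence lies in $\Sigma_2^p$ when the actions are given as tables and the values of $r$ and $n$ are given in unary. We guess $\Phi$ and check all pairs $(e,s)$. Each of these objects has polynomial size.

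The dependence of $T$ on $n$ is optimal up to the logarithm, already for $\rho=0$. Take a nullary counter modulo an even $n\ge6$, and one action that increments it. In one model the action reports whether the counter lies in $\{0,n/2\}$. In the other it reports whether the counter lies in $\{0,n/2-1\}$.

In fewer than $n/2$ steps, either model gives at most one positive report, and gives it at each step with probability $2/n$. So the models agree up to length $n/2-1$, but they are not equivalent.

**Using the model** Randomness is needed only for training. Condition 4 of Theorem 4.1 holds for *every* initial state, including the highly structured states of planning benchmarks. Whatever the true model does from $s$, the learned model does from $\Phi s$.

Note: The ordering of objects cannot be dropped from Theorem 4.1. Let $R$ be a binary predicate with values modulo 3. In one model an action reports whether $R(x,y)=R(y,x)$, and in another whether $R(x,y)=-R(y,x)$. In both, each unordered pair independently reports true with probability $1/3$, so the models are equivalent. A translation that ignores the order must permute the states that are symmetric in $x$ and $y$. The first model reports true on all of those states, and the second on only a third.

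## 5 Limits of Identification

A *cutoff* for a class of models is a function of their description length with the following property. Two models that agree in all worlds with at most that many objects agree in all worlds. Line 3 of *Identify*, applied to all models up to a given length, computes a cutoff for the setting of Section 2. We now vary that setting.

**Theorem 5.1** *Each of the following changes makes equivalence undecidable and leaves no computable cutoff, even when all predicates and actions have arity at most two.*

1. *The initial state is fixed and known.*
2. *There are no restarts, so we compare only the distributions of observations along single action sequences.*
3. *We compare the sets of possible outcome arrays instead of their distributions.*
4. *Universally quantified effects are allowed, as in the language SL-V of Shahaf and Amir.*

PROOF We reduce from halting of two-counter machines (Minsky 1967). A nullary *control* fluent holds a machine state, *idle* or *done*. The *machine fluents* are those of the Boolean predicates *Used*, *Bot*, *Top*$_1$, *Top*$_2$ and *On*. Each counter is a stack of objects.

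| Action | Requires | Writes |
|---|---|---|
| *Start*$(x)$ | ¬*Used*$(x)$ | *Used*$(x)$, *Bot*$(x)$, *Top*$_1(x)$, *Top*$_2(x)$ |
| *Inc*$_i(x,y)$ | *Top*$_i(x)$, ¬*Used*$(y)$ | *Used*$(y)$, *On*$(y,x)$, ¬*Top*$_i(x)$, *Top*$_i(y)$ |
| *Dec*$_i(y,x)$ | *Top*$_i(y)$, *On*$(y,x)$ | ¬*Top*$_i(y)$, *Top*$_i(x)$ |
| *Zero*$_i(x)$ | *Top*$_i(x)$, *Bot*$(x)$ | nothing |

*Start* also requires control *idle* and enters the machine's initial state. Each machine transition has its own copy of the matching action, which requires the source state and enters the target state. The action *Finish* requires the halting state, enters *done*, and reports a bit. Every action reports whether it succeeded, and a failed action changes nothing.

Call a run *honest* if two conditions hold. Its first successful action is *Start*, and every machine fluent that a successful action requires to be true was written earlier in the run.

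Consider an honest run. By induction, the written *On* fluents form a tree rooted at the object with the written *Bot*. For each $i$, exactly one written *Top*$_i$ is true, and its depth in the tree is the value of counter $i$. So the run simulates the machine, using a new object for each increment. Conversely, if the machine halts, an honest run reaches *Finish* from the *clean* state of a large enough world. In that state, control is *idle* and all machine fluents are false.

In each case we build models $M_0$ and $M_1$ that differ in a world exactly when some honest run in that world reaches a successful *Finish*. This proves undecidability. A computable cutoff would also bound the number of increments in a halting computation, and so decide halting.

*Case 1.* Start from the clean state, and let *Finish* report $b$ in $M_b$. Every run with a successful action is honest.

*Case 2.* Add a nullary bit $m$, and a hidden Boolean *mark* for each machine fluent. A successful action adds to $m$, modulo 2, the marks of the fluents that it requires to be true. It then zeroes those marks and the marks of the fluents that it writes. *Start* sets $m=0$. In $M_b$, *Finish* reports $m\oplus b$.

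Fix an action sequence and the initial control and machine fluents. These determine which actions succeed, and *Finish* succeeds at most once. At that point, $m$ is a sum of distinct initial random bits. The sum includes the initial $m$ if no *Start* succeeded, and the mark of each fluent that was required to be true before being written. It is empty exactly when the run is honest. So the report is a fair coin in both models on dishonest runs, and equals $b$ on honest ones. Any honest run that is possible has positive probability.

*Case 3.* Use the construction of Case 2, with disjunction in place of addition. Add a nullary bit $f$ that never changes. *Finish* reports $m$ in $M_0$, and $m\vee f$ in $M_1$. The arrays of $M_0$ are exactly the arrays of $M_1$ with $f=0$.

Suppose that no honest run finishes. Then $M_0$ also reproduces each array of $M_1$ with $f=1$. It starts from the same control and machine fluents, with $m$ and all marks equal to 1.

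Suppose instead that an honest run finishes, and omit its failed actions. On this sequence, $M_1$ can report success throughout and a final 1. In $M_0$, success throughout makes the run honest, so the final report is 0.

*Case 4.* Use a nullary bit $m$ and no marks. Add an action *Clear* that makes all machine fluents false, sets control to *idle*, and sets $m=0$. No other action changes $m$. In $M_b$, *Finish* reports $m\oplus b$.

Negating the initial $m$ matches the two models on experiments without *Clear*. After a *Clear*, a successful *Finish* ends an honest run and reports $b$. So the models differ exactly when such a run exists. ∎

Case 3 applies to exact logical learning. Started with no prior knowledge, the algorithm of Shahaf and Amir keeps a model as long as some initial state explains the data. If the truth is $M_1$, it keeps $M_0$ in every world too small for the halting computation. Section 4 shows that, with restarts and random initial states, weighing models by the fraction of initial states that explain the data restores a computable bound.

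## 6 Conclusions

We gave a convergence analysis for $SL_0$ schemas with invented predicates, under restarts and random initial states. Its contributions are a bound on experiment length that is independent of domain size, a description of exactly which models are equivalent, and a decision procedure for equivalence. The negative results show that small-world learning has no such guarantee in four neighboring settings.

Uncertainty about the initial state is usually seen as an obstacle to learning. Here it makes identification possible. An action that changes finitely many fluents cannot make a typical state atypical, so whatever short experiments reveal at the start, they also reveal after any history.

### 6.1 Criticism and Future Directions

**Efficiency:** The experiment length is explicit, but the number of objects is only shown to be computable. *Identify* is an exhaustive search, and we make no claim that it is efficient. A finite version of Lemma 4.3 would give an explicit cutoff.

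**Training States:** Independent initial fluents violate global invariants, such as each block resting on at most one other. Case 1 of Theorem 5.1 shows that arbitrary restrictions on the initial state cannot be allowed. We do not know which invariants are harmless.

**Translations:** The translation in Theorem 4.1 matches initial states. After an action, the translated state of one model is indistinguishable from the state of the other, but we do not claim that the two are equal.

**Open Questions:** We do not treat stochastic effects or the hidden object functions of *SL-H*.
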